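# Critical Nodes in Random Interdependent Networks: The Optimal Damage and the Number of Scenarios Needed to Estimate It

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the critical node problems of Veremyev, Pavlikov, Pasiliao, Thai and Boginski on random interdependent networks. The network has $n$ nodes in two equal layers and independent interdependent arcs with constant mean out-degree $c$. Each arc transmits failures with probability $p>1/c$. For every even budget $k=o(n)$, we determine the optimal Conditional Value-at-Risk (CVaR) of the fraction of operational nodes up to $o(1)$, simultaneously for all numbers of cascade stages. For well-connected layers, we do the same for the fraction of connected pairs. With $L=\ln(n/k)$, one critical node is worth $\Theta(L/c^{\log^*L})$ nodes chosen without knowledge of the network. For $p<1$, we then give a necessary and sufficient condition on the number of scenarios for the scenario-based model to have the asymptotically correct optimal value at all stages. The threshold is a fractional iterate of a logarithm. In particular, $L^\varepsilon$ scenarios suffice for every $\varepsilon>0$, whereas no fixed power of $\ln L$ does.

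**Keywords** Interdependent networks · Cascading failures · Critical nodes · Random graphs · Sample average approximation · Conditional Value-at-Risk

## 1 Introduction

When infrastructure systems depend on each other, the loss of a few components may spread between them stage by stage. Veremyev et al. [13] assess this vulnerability by finding $k$ nodes whose removal is the most harmful after $S$ stages. They measure the remaining functionality by

- the number of operational nodes, or
- the number of pairs of operational nodes that are connected within a layer.

For uncertain propagation they minimize CVaR, both exactly and over $Q$ sampled scenarios. On instances with randomly generated interdependence, they observe that very small attacks can be very destructive, that the optimal value appears convex in $k$, and that few scenarios reproduce the exact value well.

We ask what these experiments show in the limit of large networks. *How much is a critical node worth when the interdependence is random, and how many scenarios are needed to find out?*

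Both answers involve one function. Let $c$ be the mean out-degree, let $b=pc>1$, and put

$$g(x)=\ln(1+x/c),\qquad K(x)=\lim_{j\to\infty}c^jg^{j}(x),$$

where $g^j$ is the $j$th iterate of $g$. This function has order $c^{\log^*x}$, where $\log^*x$ is the number of logarithms needed to reduce $x$ to at most 1. For even $k=o(n)$ and $L=\ln(n/k)$, we prove the following.

- The $k$ critical nodes cause asymptotically the same damage, at every stage, as $kL/K(L)$ nodes fixed in advance and split evenly between the layers (Theorem 1 and Proposition 7).
- For $p<1$, the scenario-based and exact optimal values agree asymptotically, uniformly in $S$, if and only if $K(Q)\ge(1-o(1))K(L)/b$ (Corollary 2).

For example, if $c=4$ and $p=1/2$, the solution of $K(Q)=K(L)/b$ is $Q=f(L)$, where $f(f(x))=\ln(1+x/4)$. The threshold is then a functional square root of a logarithm.

### 1.1 Related Previous Work

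The propagation mechanism is the Independent Cascade Model [8]. Akbarpour et al. [1] compare optimal and random seeding in random networks. They show that a few extra random seeds match the optimum when the cascade runs to completion, and that in Erdős–Rényi graphs the advantage of targeting is at most logarithmic for a fixed number of stages. Garapaty et al. [7] and Frieze and Raut [6] find the largest ball of a fixed radius in a sparse random graph. The latter results concern one seed, deterministic propagation and a vanishing fraction of the network. We treat arbitrary horizons, sublinear budgets, and an attacker who knows the arcs but not which of them will transmit.

For seeds that do not depend on the network, the course of the cascade is the Reed–Frost epidemic curve; see Barbour and Reinert [3]. The function $H$ below describes that curve. We need the approximation to hold for all attacks at once, and obtain it from a representation in the spirit of Scalia-Tomba [12]. For the early stages we use exponential moments and changes of measure, which are standard tools for large deviations of branching processes [4]. The function $K$ is the Koenigs linearization of $g$ [5].

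General results on sample average approximation [9] call for a number of scenarios proportional to the logarithm of the number of feasible solutions, which is of order $kL$ here. Sadeh et al. [11] show that $O(kS\log n)$ simulations suffice to maximize expected influence to a fixed relative accuracy in any network. We are not aware of an earlier sharp threshold for random instances. Unlike these bounds, ours decreases as the budget grows.

## 2 Critical Nodes in Random Interdependent Networks: Basic Model

The layers have node sets $V_1,V_2$ of size $N=n/2$, with layer indices taken modulo 2. Each of the $2N^2$ possible arcs between the layers is present independently with probability $c/N$. This is the binomial counterpart of the generator in [13], which fixes the number of arcs.

The constants $c>1$, $p\in(1/c,1]$ and $\alpha\in[0,1)$ are fixed, and $b=pc$. The budget $k=k(n)=o(n)$ is a positive even integer. An *attack* is a set of $k$ nodes; by monotonicity, smaller sets need not be considered. We write

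$$L=\ln(n/k),\qquad R=kL,\qquad r=R/N=2Le^{-L}.$$

There are at most $e^{R+k}$ attacks, and $\ln n\le R$ for large $n$. The abbreviation w.h.p. means with probability tending to 1.

### 2.1 Probabilistic Failure Propagation

In a *realization*, each arc is *live* independently with probability $p$. A node has failed by stage $s$ if it is reached from the attack $C$ by a live path with at most $s$ arcs. The deterministic model is the case $p=1$.

Let $D_s^i$ be the number of such nodes in $V_i$, and put $D_s=D_s^1+D_s^2$ and $d_s^i=D_s^i/N$. The normalized metrics are $f_1(C,S)=1-D_S/n$ and $f_2(C,S)$, the number of connected pairs of operational nodes divided by $N^2$.

**Definition 1** The layers are *well-connected* if, for some $\varepsilon_N\to0$, any two disjoint sets of at least $\varepsilon_NN$ nodes in the same layer are joined by an edge.

This is assumed in all statements about $f_2$, and only there. By a union bound, it holds w.h.p. for the constant-density random layers used in [13]. In a well-connected layer, every induced subgraph has a component containing all but at most $3\varepsilon_NN$ of its nodes. Otherwise its components could be divided into two groups of at least $\varepsilon_NN$ nodes. Therefore, uniformly over attacks, realizations and stages,

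$$f_2=\tfrac12\left[(1-d_S^1)^2+(1-d_S^2)^2\right]+o(1)\ \ge\ f_1^2-o(1).\tag{1}$$

### 2.2 Exact and Scenario-based Problems

For finite $Q=Q(n)$, let $\nu$ be the uniform distribution on $Q$ independent realizations, called *scenarios*. Each arc then carries a *mark* consisting of $Q$ independent Bernoulli($p$) bits. For $Q=\infty$, there are no marks and $\nu$ is the true distribution of the realization given the arcs. Averages under $\nu$ are denoted by $\langle\cdot\rangle$. Following [10],

$$\mathrm{CVaR}_\alpha(X)=\inf_\eta\left(\eta+\frac{\langle(X-\eta)^+\rangle}{1-\alpha}\right).$$

**Definition 2** For $m=1,2$, let $\mathrm{OPT}_m^Q(S)=\min_C\mathrm{CVaR}_\alpha(f_m(C,S))$.

Thus $Q=\infty$ is the problem solved in [13] by the Markov chain algorithm, and finite $Q$ is the scenario-based problem. For $X\in[0,1]$ and $u\ge0$,

$$\langle X\rangle\le\mathrm{CVaR}_\alpha(X)\le u+\frac{\nu(X>u)}{1-\alpha}.\tag{2}$$

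### 2.3 Scaling Functions

We have $1-x/(2c)\le cg(x)/x\le1$. Hence $c^jg^j(x)$ decreases to a limit $K(x)$, and $K(x)=x-O(x^2)$ near zero. The limit is nondecreasing, concave and 1-Lipschitz. It satisfies $K(x)=cK(g(x))$, so it is unbounded and therefore strictly increasing. Its inverse $\Lambda$ satisfies

$$\Lambda(c\theta)=c\left(e^{\Lambda(\theta)}-1\right),\qquad\Lambda(\theta+\tau)\ge\Lambda(\theta)+\tau\qquad(\theta,\tau\ge0).\tag{3}$$

Since $g(x)-\ln x$ is bounded for $x\ge1$, we have $K(x)=cK(\ln x)+O(1)$. Applying this once, twice and repeatedly gives, as $x\to\infty$ with $a>0$ fixed,

$$K(\ln x)\sim K(x)/c,\qquad K(x^a)\sim K(x),\qquad K(x)=\Theta(c^{\log^*x}).\tag{4}$$

Let $W$ be the martingale limit of a Galton–Watson process with Poisson($b$) offspring. Put $H(x)=1-\mathbb Ee^{-xW}$ and $\psi(y)=1-e^{-by}$. It is classical [2] that $H$ is concave and strictly increasing, with

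$$H(bx)=\psi(H(x)),\qquad H(x)=x-O(x^2),\qquad H(\infty)=\zeta,$$

where $\zeta$ is the positive fixed point of $\psi$. Concavity gives $|H(\lambda x)-H(x)|\le|\lambda-1|$ for $\lambda>0$.

Finally, with $K(\infty)=\infty$ and $Q'=\max\{Q,\ln L\}$, define

$$A_Q=\frac{L}{\min\{K(L),\,bK(Q')\}},\qquad\Phi(a,S)=1-H\!\left(\frac{ak}{n}\cdot\frac{b^{S+1}}{b-1}\right).\tag{5}$$

We will show that $A_Q$ is the worth of one critical node and that $\Phi(A_Q,S)$ is the fraction of the network that survives, provided $Q\ge\ln L$.

## 3 Cascade Propagation: Late Stages

We first show that the choice of the attack stops mattering once many more than $R$ nodes have failed.

**Proposition 1** *There is a constant $\kappa$ such that, w.h.p. over the arcs and one realization, all attacks, stages $s$ and layers $i$ satisfy*

$$\left|d_{s+1}^{i+1}-\psi(d_s^i)\right|\le\kappa\left(\sqrt{rd_s^i}+r\right).\tag{6}$$

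*Proof* Fix $C$. List the nodes of $V_i$ in order of failure, breaking ties by index, and reveal the live arcs leaving each node when it is listed. The revealed rows can be read from an array of independent Bernoulli($b/N$) variables with columns indexed by $V_{i+1}$. Let $\Gamma^i(y)$ count the columns outside $C$ that have a success in the first $y$ rows. Then

$$D_{s+1}^{i+1}=|C\cap V_{i+1}|+\Gamma^i(D_s^i).$$

The variable $\Gamma^i(y)$ is binomial. Its mean is at most $by$ and equals $N\psi(y/N)+O(k)$. By Bernstein's inequality, it is within $O(\sqrt{Ry}+R)$ of its mean except with probability $2e^{-3R}$. A union bound over $C$, $i$ and $1\le y\le N$ gives a failure probability of at most $2ne^{R+k-3R}=o(1)$. □

A realization that satisfies (6) for all attacks, stages and layers is called *regular*.

**Proposition 2** *Let $w_-\le w_+$ be sequences with $r=o(w_-)$ and $w_+=o(1)$. Uniformly over regular realizations, attacks, layers $i$, integers $s,j\ge0$ and $w\in[w_-,w_+]$,*

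$$d_s^i\le w\ \Rightarrow\ d_{s+j}^{i+j}\le H(b^jw)+o(1),\qquad d_s^i\ge w\ \Rightarrow\ d_{s+j}^{i+j}\ge H(b^jw)-o(1).$$

*Proof* Put $y_j=d_{s+j}^{i+j}$, $h_j=H(b^jw)$, $e_j=\sqrt{r/h_j}$ and $j_0=\lceil L^2\rceil$. Since $h_j\ge H(1)\min\{1,b^jw\}$,

$$\sum_{j\le j_0}e_j=O\left(\sqrt{r/w_-}+j_0\sqrt r\right)=o(1).$$

If $y_j\le\lambda h_j$ with $\lambda\ge1$, then (6) and the concavity of $\psi$ give $y_{j+1}\le\lambda h_{j+1}(1+2\kappa e_j)$.

If $y_j\ge\lambda h_j$ with $1/2\le\lambda\le1$, then, using also $\psi(y)\ge\psi(1)y$ on $[0,1]$,

$$y_{j+1}\ge\psi(y_j)\left(1-O\left(\sqrt{r/y_j}\right)\right)\ge\lambda h_{j+1}(1-O(e_j)).$$

As $h_0\sim w$, induction proves both claims for $j\le j_0$.

For $j\ge j_0$ we have $h_j=\zeta-o(1)$, because $b^{j_0}r\to\infty$. Fix a small $\varepsilon>0$. Then $\psi(\zeta+\varepsilon)<\zeta+\varepsilon$ and $\psi(\zeta-\varepsilon)>\zeta-\varepsilon$, while the error in (6) is $o(1)$. Hence, for large $n$, each of the inequalities $y_j\le\zeta+\varepsilon$ and $y_j\ge\zeta-\varepsilon$ persists once it holds. This covers all $j\ge j_0$. □

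## 4 Cascade Propagation: Early Stages

It remains to find the largest possible damage at one early stage. Set

$$t=\lceil\ln\ln\ln L\rceil,\qquad\beta=\frac{b^{t+1}}{b-1},\qquad w_Q=\frac{kA_Q\beta}{n}.$$

By (4),

$$K(L)=o(b^t),\qquad c^t=(\ln L)^{o(1)},\qquad r=o(w_Q),\qquad w_Q=o(1).\tag{7}$$

We show that, for $Q\ge\ln L$, the largest damage at stage $t$ is asymptotically $nw_Q$. The arcs of all random trees below carry independent marks, as the arcs of the network do. A vertex of a tree is *reached* if its path from the root is live.

### 4.1 Bounding the damage of all attacks

**Proposition 3** *Let $\ln L\le Q\le\infty$. In a Galton–Watson tree with $\mathrm{Bin}(N,c/N)$ offspring, let $X$ be the $\nu$-average of the number of reached vertices of depth at most $t$. There is $\theta\sim L/A_Q$ such that $\mathbb Ee^{\theta X/\beta}\le e^{\sqrt L}$ for large $n$.*

*Proof* Write $X=\sum_{s\le t}b^sM_s$, where $b^sM_s$ is the contribution of depth $s$. Since $\sum_{s\le t}b^s\le\beta$, convexity shows that it suffices to prove $\ln\mathbb Ee^{\theta M_s}\le\sqrt L$ for each $s\le t$. The offspring generating function at $z\ge0$ is at most $e^{c(z-1)}$.

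If $Q=\infty$, then $M_s$ is the size of generation $s$ divided by $c^s$. Induction on $s$ using (3) gives $\ln\mathbb Ee^{\theta M_s}\le\Lambda(\theta)$ for all $\theta\ge0$. We take $\theta=K(\sqrt L)\sim K(L)$.

Now let $Q$ be finite and fix $s$. Put $\sigma_s=0$ and $\sigma_i=(\sigma_{i+1}+2Q^{2/3})/p$ for $0\le i<s$. These numbers are at most $\sigma=2tp^{-t}Q^{2/3}$, which is $o(Q)$ by (7) and $Q\ge\ln L$. Define $\theta$ by

$$\theta(1+\sigma/Q)=\min\left\{K(\sqrt L),\ bK(Q^{1/3})\right\}.\tag{8}$$

Then $\theta\sim L/A_Q$ by (4). Put $\theta_i=\theta/(Qb^i)$.

The *type* of a vertex is the number of scenarios in which it is reached. A child of a vertex of type $J$ has type $J'\sim\mathrm{Bin}(J,p)$. For a vertex of depth $i$ and type $J\le Q$, let $\lambda_i(J)=\ln\mathbb Ee^{\theta_sT}$, where $T$ is the sum of the types of its descendants at depth $s$. We claim that

$$\lambda_i(J)\le\Lambda\big(\theta_i(J+\sigma_i)\big).\tag{9}$$

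This holds for $i=s$, since $\Lambda(x)\ge x$. Suppose it holds for $i+1$, where $i\ge0$. By (8), we then always have

$$\lambda_{i+1}(J')\le\Lambda\big(\theta(1+\sigma/Q)/b\big)\le Q^{1/3}.$$

Hoeffding's inequality gives $\mathbb P(J'>pJ+Q^{2/3})\le e^{-2Q^{1/3}}$. Thus

$$\mathbb Ee^{\lambda_{i+1}(J')}\le\exp\Lambda\big(\theta_{i+1}(pJ+Q^{2/3}+\sigma_{i+1})\big)+e^{-Q^{1/3}}\le\exp\Lambda\big(\theta_{i+1}p(J+\sigma_i)\big).$$

The last step uses $e^{\Lambda(u+\tau)}\ge e^{\Lambda(u)}+\tau$ with $\tau=\theta_{i+1}Q^{2/3}\ge1/Q\ge e^{-Q^{1/3}}$.

Now $\lambda_i(J)\le c(\mathbb Ee^{\lambda_{i+1}(J')}-1)$ and $cp\theta_{i+1}=\theta_i$, so (3) proves (9). At the root, (8) and (9) give $\ln\mathbb Ee^{\theta M_s}=\lambda_0(Q)\le\sqrt L$. □

The neighborhood of an attack need not be a forest, and the attacker may seek out parallel routes to raise failure probabilities. The next proof shows that this brings no asymptotic gain.

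**Proposition 4** *Let $\ln L\le Q\le\infty$, let $\varepsilon>0$ be fixed, and put $U=k(1+3L)^t=ke^{o(L)}$. W.h.p. every attack satisfies $D_t\le U$ in all realizations, and $\langle D_t\rangle\le(1+\varepsilon)nw_Q$.*

*Proof* A set of $y\ge k$ nodes has more than $3Ly$ outgoing arcs with probability at most $e^{(e-1)cy-3Ly}$. There are at most $e^{(L+1)y}$ sets of size $y$, so w.h.p. no such set exists for any $y\ge k$. In that case at most $U$ nodes lie within distance $t$ of any attack.

Fix $C$ and grow a breadth-first forest of depth $t$ from it, examining only arcs that lead to undiscovered nodes. Call the unexamined arcs between nodes of the forest *extra*. Given a forest with at most $U$ nodes, the probability that at least $2k$ extra arcs are present is at most

$$\left(\frac{ecU^2}{2kN}\right)^{2k}=e^{-(2-o(1))R}.$$

So w.h.p. every attack has fewer than $2k$ extra arcs.

Number the non-root nodes in order of discovery. For a set $I\subseteq\{1,\dots,\lfloor U\rfloor\}$ with $|I|\le2k$, cut the forest arcs entering the nodes numbered by $I$, making these nodes new roots. Let $X_I$ be the $\nu$-average of the total number of reached nodes in the resulting trees.

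If $I$ numbers the heads of the extra arcs outside $C$, then $\langle D_t\rangle\le X_I$. Indeed, a live path from $C$ of length at most $t$ uses only uncut forest arcs after its last visit to an old or new root.

For a fixed $I$, the variable $X_I$ is stochastically dominated by a sum of $3k$ independent copies of $X$. To see this, sample $3k$ trees in advance, each vertex carrying $N$ marked Bernoulli($c/N$) trials. Assign the nodes of $C$ to $k$ of the roots. When a node is processed, decide its arcs to undiscovered nodes by an initial segment of the trials of its assigned vertex. Assign each new node to the corresponding child, or to an unused root if its number is in $I$. The search then has the correct distribution, and the cut forest embeds in the sampled trees.

By Proposition 3,

$$\mathbb P\big(X_I>(1+\varepsilon)kA_Q\beta\big)\le\exp\left(3k\sqrt L-(1+\varepsilon)k\theta A_Q\right)=e^{-(1+\varepsilon-o(1))R}.$$

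There are at most $(eU/2k)^{2k}=e^{o(R)}$ sets $I$ and at most $e^{(1+o(1))R}$ attacks. A union bound completes the proof. □

### 4.2 Constructing an attack

Consider a tree cut at depth $h$. In a given realization, let $Y_0$ count its reached vertices at depths $h,h-2,\dots$, and let $Y_1$ count those at depths $h-1,h-3,\dots$.

**Definition 3** The *strength* of the tree is $\xi=(b^2-1)\min\{Y_0/b^{h+2},\,Y_1/b^{h+1}\}$. The tree is *$(a,\delta)$-good* if $\langle(1-\xi/a)^+\rangle\le\delta$.

By convexity, the average strength of several $(a,\delta)$-good trees satisfies the same inequality.

**Proposition 5** *Let $1\le Q\le\infty$ and fix $\varepsilon\in(0,1/4)$. For large $n$ and some $\delta=o(1)$, a Poisson($c$) Galton–Watson tree cut at depth $t$ is $((1-3\varepsilon)A_Q,\delta)$-good and has at most $L^2$ vertices with probability at least $e^{-(1-\varepsilon/2)L}$.*

*Proof* We begin with the following claim. Let $\ell\to\infty$ with $\ell\le L$, let $h\in\{t-1,t\}$, and put $a=(1-2\varepsilon)\ell/K(\ell)$. Then, with probability at least $e^{-(1-\varepsilon)\ell}$, the tree cut at depth $h$ is $(a,o(1))$-good and has at most $\ell c^t$ vertices.

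Put $x_j=g^j(x_0)$ and $a_s=\prod_{j<s}(1+x_j/c)$, choosing $x_0$ so that $a_h=a$. From $1+x_0/c\le a\le e^{x_0/(c-1)}$ we get $x_0\to\infty$ and $x_0\le\ell$. Since $K(x_j)=K(x_0)/c^j$, (7) shows that $x_{h-j}\to0$ for each fixed $j$. Consequently,

$$a_{h-j}\sim a\ \text{ for each fixed }j,\qquad x_h\le(1+o(1))K(\ell)/c^h.$$

Let $\widetilde{\mathbb P}$ be the law under which a vertex of depth $j<h$ has Poisson offspring with mean $c+x_j=ce^{x_{j+1}}$, the law of the marks being unchanged. If $Z_j$ is the size of generation $j$, then

$$\frac{d\mathbb P}{d\widetilde{\mathbb P}}=\exp\sum_{j<h}(x_jZ_j-x_{j+1}Z_{j+1})\ge e^{-x_hZ_h}.\tag{10}$$

Under $\widetilde{\mathbb P}$, the variable $Z_s$ has mean $a_sc^s$. The number $Z_s'$ of reached vertices of depth $s$ in one realization has mean $a_sb^s$. Both processes have Poisson offspring, so their variances divided by their squared means are at most

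$$\sum_{j=1}^s(a_jb^j)^{-1}=O(1/x_0).$$

Hence $Z_h\sim ac^h$, and $Z'_{h-j}\sim ab^{h-j}$ for each fixed $j$, in probability. It follows that $\widetilde{\mathbb E}\langle(1-\xi/a)^+\rangle=o(1)$. Moreover, the expected size of the tree is $O(ac^h)=o(\ell c^t)$.

By Markov's inequality, with $\widetilde{\mathbb P}$-probability $1-o(1)$ the tree has both required properties and $x_hZ_h\le(1-2\varepsilon+o(1))\ell$. The claim follows from (10).

If $K(L)\le bK(Q')$, the claim with $\ell=L$ and $h=t$ proves the proposition.

Otherwise $Q'\le L^{1/4}$ for large $n$, by (4). Put $\ell=(Q')^2$ and $d=\lfloor L/\ell\rfloor$. The probability that the root has exactly $d$ children, with all $d$ arcs live in every scenario, is

$$e^{-c}(cp^Q)^d/d!=e^{-O(dQ')}=e^{-o(L)}.$$

Given this event, all $d$ subtrees satisfy the claim with $h=t-1$ with probability at least $e^{-(1-\varepsilon)L}$. The tree then has at most $1+Lc^t\le L^2$ vertices. Its strength is at least $1/b$ times the sum of the strengths of the subtrees. It is therefore $(da/b,o(1))$-good, and (4) gives $da/b\sim(1-2\varepsilon)A_Q$. □

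The second case describes how the scenario-based model can be misled. It may select nodes with many outgoing arcs that happen to be live in every scenario.

**Proposition 6** *Let $1\le Q\le\infty$ and fix $\varepsilon\in(0,1/4)$. W.h.p. there is an attack for which $\min\{d_t^1,d_t^2\}\ge(1-4\varepsilon)w_Q$ with $\nu$-probability $1-o(1)$.*

*Proof* Let every node emit a Poisson($c$) number of marked links to independent uniform nodes of the other layer. Ordered pairs receive links independently, each with probability $1-e^{-c/N}\le c/N$. We may therefore assume that every such pair is an arc of the network and carries the mark of its first link.

A *trial* explores these links to depth $t$ from a node that has not yet been touched. It is aborted if a link hits a node touched earlier, in this or another trial, or if it touches more than $L^2$ nodes. It *succeeds* if it produces a tree as in Proposition 5. Run $\lceil ke^{(1-\varepsilon/4)L}\rceil$ trials from each layer. Together they touch $O(nL^2e^{-\varepsilon L/4})$ nodes.

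Given the past, a trial can be generated by sampling a Poisson tree and then labeling its vertices with uniform nodes. For a tree with at most $L^2$ vertices, the probability of hitting a touched node is $O(L^4e^{-\varepsilon L/4})=o(1)$. Each trial thus succeeds with conditional probability at least $\frac12e^{-(1-\varepsilon/2)L}$. The number of successes from each layer dominates a binomial variable with mean at least $\frac k2e^{\varepsilon L/4}$, so it is at least $k/2$ w.h.p.

Attack the roots of $k/2$ successful trees from each layer. These trees are disjoint. Outside a set of $\nu$-probability at most $2\sqrt\delta$, both groups have average strength at least $(1-\sqrt\delta)(1-3\varepsilon)A_Q\ge(1-4\varepsilon)A_Q$. Each layer contains the vertices counted by $Y_0$ for one group and by $Y_1$ for the other. Hence

$$D_t^i\ge\frac k2(1-4\varepsilon)A_Q\frac{b^{t+2}+b^{t+1}}{b^2-1}=(1-4\varepsilon)Nw_Q.\qquad\square$$

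## 5 Optimal Objective Values

In this section we combine the early and late stages, derive the scenario threshold, and compare critical nodes with simpler choices.

### 5.1 The limiting values

**Theorem 1** *Let $b=pc>1$, let $k=o(n)$ be even, and let $\ln L\le Q\le\infty$. For $m=1$, and for $m=2$ if the layers are well-connected,*

$$\sup_{S\ge0}\left|\mathrm{OPT}_m^Q(S)-\Phi(A_Q,S)^m\right|\to0\quad\text{in probability}.$$

*In particular, the exact problem has $A_\infty=L/K(L)$. For every $Q\ge1$, w.h.p. $\mathrm{OPT}_m^Q(S)\le\Phi(A_Q,S)^m+o(1)$ for all $S$.*

*Proof* Note that $\Phi(A_Q,S)=1-H(b^{S-t}w_Q)$. For $S<t$ this is $1-o(1)$, and the assertions follow from $f_m\le1$, the bound $D_S\le U=o(n)$, and (1).

Let $S=t+j$ with $j\ge0$, and fix a small $\varepsilon>0$. By Proposition 1 and Markov's inequality, w.h.p. the irregular realizations have $\nu$-probability $o(1)$.

For the attack of Proposition 6, Proposition 2 and (7) give

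$$d_S^i\ge H(b^jw_Q)-4\varepsilon-o(1)$$

for both layers and all $j$, with $\nu$-probability $1-o(1)$. By (1) and (2), $\mathrm{OPT}_m^Q(S)\le\Phi(A_Q,S)^m+O(\varepsilon)+o(1)$. This holds for every $Q$.

Now let $Q\ge\ln L$ and consider any attack. Apply Proposition 2 to each layer with $w=d_t^i+\varepsilon w_Q$, which lies between $\varepsilon w_Q$ and $U/N+\varepsilon w_Q$. Average over the layers and over $\nu$. Jensen's inequality and Proposition 4 give

$$\langle D_S\rangle/n\le H\big((1+2\varepsilon)b^jw_Q\big)+o(1)\le H(b^jw_Q)+2\varepsilon+o(1).$$

Also $\langle f_2\rangle\ge\langle f_1\rangle^2-o(1)$ by (1). Thus (2) yields $\mathrm{OPT}_m^Q(S)\ge\Phi(A_Q,S)^m-O(\varepsilon)-o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. □

**Corollary 1** *Fix $y\in(0,\zeta)$. W.h.p. the first stage $S$ with $\mathrm{OPT}_1^\infty(S)\le1-y$ is*

$$\log_b\frac nk-\log_b\ln\frac nk+\frac{\ln c}{\ln b}\,\log^*\frac nk+O(1).$$

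*Proof* By Theorem 1, this stage is $\log_b(n/(kA_\infty))+O(1)$. Now apply (4). □

### 5.2 The number of scenarios

**Corollary 2** *Let $1/c<p<1$, let $k$ and $m$ be as in Theorem 1, and let $Q=Q(n)$ be any sequence of positive integers. Then $\sup_S|\mathrm{OPT}_m^Q(S)-\mathrm{OPT}_m^\infty(S)|\to0$ in probability if and only if*

$$\liminf_{n\to\infty}\frac{K(Q)}{K(L)}\ge\frac1b.\tag{11}$$

*Proof* By (4), $bK(\ln L)\sim pK(L)$. If (11) holds, then $Q\ge\ln L$ for large $n$ and $A_Q\sim A_\infty$. Theorem 1 then gives the convergence.

If (11) fails, then along a subsequence $A_Q\ge\lambda A_\infty$ for a constant $\lambda>1$. Choose $S$ so that the argument of $H$ in $\Phi(A_\infty,S)$ lies in $[1,b]$. The function $H(\lambda x)-H(x)$ has a positive minimum on this interval. By the two assertions of Theorem 1, w.h.p. along the subsequence $\mathrm{OPT}_m^Q(S)$ is below $\mathrm{OPT}_m^\infty(S)$ by at least a positive constant. □

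To interpret (11), define $g^{[\gamma]}(x)=\Lambda(c^{-\gamma}K(x))$. Then $g^{[1]}=g$ and $g^{[\gamma]}\circ g^{[\gamma']}=g^{[\gamma+\gamma']}$, so these functions are fractional iterates of $g$. The equation $K(Q)=K(L)/b$ has the solution

$$Q^*=g^{[\gamma^*]}(L),\qquad\gamma^*=\frac{\ln(pc)}{\ln c}\in(0,1).$$

Thus $\lceil g^{[\gamma]}(L)\rceil$ scenarios suffice exactly when $\gamma\le\gamma^*$. The threshold is sharp in the order of iteration. By (4), replacing $Q$ by a fixed positive power of itself does not affect (11).

### 5.3 Attacks that use less information

**Proposition 7** *If $k\to\infty$ and $C$ is fixed in advance with $k/2$ nodes in each layer, then $\sup_S|f_1(C,S)-\Phi(1,S)|\to0$ in probability.*

*Proof* Put $s=\lceil2\log_bL\rceil$. For a fixed $i$, let $Z_j$ count the nodes of $V_{i+j}$ that fail exactly at stage $j$. Given the past, $Z_{j+1}$ is binomial with mean $bZ_j(1-O(D_j/N))$, and both its mean and its variance are at most $bZ_j$. In particular, $\mathbb ED_s=O(kL^2)$.

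For $j\le s$, the difference $Z_j/b^j-k/2$ is therefore the sum of a martingale with variance $O(k)$ and a drift. The drift is $O(sk^2L^2/N)=o(k)$ in probability. By Doob's inequality, $Z_j\sim kb^j/2$ in probability, uniformly for $j\le s$.

Both $d_s^1$ and $d_s^2$ are thus asymptotic to $kb^{s+1}/((b-1)n)$, which has order $rL$. Propositions 1 and 2 complete the proof. □

Since $kA_\infty\to\infty$ and $kA_\infty=o(n)$, we may apply this proposition with the budget $kA_\infty$, rounded to an even integer. It gives the same curve as Theorem 1. This is the sense in which one critical node is worth $L/K(L)$ ordinary ones.

**Proposition 8** *At the stage $S$ of Corollary 1, an attack chosen from the out-degrees alone disables $o(n)$ nodes w.h.p.*

*Proof* By the bound $\mathbb P(\mathrm{Bin}(kN,c/N)\ge u)\le(eck/u)^u$, w.h.p. every attack has total out-degree at most $3kL/\ln L$. Also, w.h.p. both layers have mean out-degree at most $\bar c=c+n^{-1/3}$.

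Given the out-degrees, the out-neighborhoods are independent and uniform. The expected number of live paths of length $s\ge1$ from a node $v$ is thus at most $\deg(v)p^s\bar c^{\,s-1}$. Summing over $s\le\log_b(n/(kA_\infty))+O(1)$ bounds the conditional expected damage by $k+O(nK(L)/\ln L)=o(n)$. Markov's inequality completes the proof. □

### 5.4 Discussion

Our results are asymptotic and involve very slowly growing functions, so they should not be read as numerical predictions for the small instances of [13]. They do show which observations made there persist in large random networks.

- **Convexity in the budget persists.** Multiplying $k$ by a constant $\lambda$ changes $A_\infty$ by a factor $1+o(1)$. The limiting curve has the form $\lambda\mapsto\mathbb Ee^{-\lambda xW}$, and both it and its square are convex.
- **Concavity in $p$ does not persist for long cascades.** For large $S$, the surviving fraction tends to $1-\zeta$. Since $pc=\sum_{j\ge0}\zeta^j/(j+1)$ is increasing and strictly convex in $\zeta$, this fraction is strictly convex in $p$ on $(1/c,1]$.
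- **The metric and the confidence level hardly affect the choice of attack.** For well-connected layers, the attack of Proposition 6 with $Q=\infty$ is within $O(\varepsilon)+o(1)$ of optimal for both metrics, all $S$ and every fixed $\alpha$.

## 6 Conclusion

We determined the limiting optimal values of both critical node problems under sparse, supercritical random interdependence, assuming well-connected layers for the connectivity metric. A critical node is worth $L/K(L)$ ordinary nodes, and this advantage cannot be obtained from degrees alone. For $p<1$, the scenario-based model recovers the optimal values precisely when (11) holds.

It would be interesting to treat unequal layers, where an even split of the budget need not be optimal, and sparse layers, where the two metrics may select different nodes. Our threshold concerns optimal values. We have not determined how many scenarios guarantee that every scenario-optimal attack is nearly optimal in the exact model.
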